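# The Price of Prediction Consistency under Packet Losses of Unknown Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In prediction based delay compensation, the robustness gain grows with the age of the measurement behind the applied input. Part of this age is imposed by the network. We ask how much is added by prediction consistency. We consider deterministic protocols, a fixed round trip time $R\ge2$, arbitrary losses in both channels, and packets carrying $k$ alternative input sequences. Ages are counted in excess of $R$, and $B$ denotes the peak age caused by the losses alone, which the protocol does not know. For $k=1$, the peak age can be kept within $2B+R-1$, while every protocol can be forced to $2B+1$ for infinitely many $B$. For $k=2$ and $R\ge3$, an asymptotic factor of at least $\sqrt2$ remains. For $k=3$, the factor disappears and $B+2R-4$ is achievable. The bound $B+\delta$ requires, and is attained with, $\ln k\sim\sqrt{N/2}\,\ln N$ as $N=R/(\delta+1)\to\infty$. On suitably constructed linear plants, the lower bounds carry over to the disturbance gain of all schemes whose actuator selects among transmitted inputs, consistent or not.

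## 1. Introduction

A controller that acts through a lossy network can protect the plant by sending whole input sequences, which the actuator buffers and plays out during outages. The idea goes back to Bemporad (1998). Each sequence is computed from a state prediction, and this prediction is reliable only if the controller has assumed the right past inputs. Grüne et al. (2009) called this property prediction consistency.

Findeisen et al. (2011) proved that consistent schemes inherit robustness from an input-to-state stable (ISS) nominal loop. Their gain depends on the sum of the largest delay and the largest gap between two switches of the actuator, and they attribute both quantities to the network. However, the actuator cannot switch to every sequence it receives. It must discard those computed for an input history that did not occur. Thus some of the gain is due to consistency itself. How much?

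Several consistent protocols are available. Pin and Parisini (2011) and Pin et al. (2021) treat bounded delays and dropouts. Pezzutto et al. (2022) let the actuator test each packet and discard inconsistent ones. The closest result is that of Beger and Hirche (2024, Theorem 4.2). Their worst case analysis accounts for $2\bar n_l+3\bar\tau_{RTT}-1$ steps of error growth, where $\bar n_l$ bounds the consecutive losses and $\bar\tau_{RTT}$ the round trip time. Beger et al. (2025) optimize the delay bound of that protocol for a known delay distribution. These works analyze particular protocols. We are not aware of a lower bound on the cost of consistency that applies to all of them.

In this paper we give such bounds, together with protocols that nearly attain them. The round trip time is fixed and at least two steps, losses in both channels are arbitrary, and protocols are deterministic. With one sequence per packet, a protocol that must cope with outages of every length loses a factor of exactly two in the peak age. A gain that is exponential in the age is therefore squared. If the round trip takes at least three steps, two sequences per packet still lose a factor. Three sequences suffice for an additive overhead of less than two round trips, however long the outages are. We also find the logarithmic asymptotics of the number of sequences needed for a small overhead. Finally, we construct linear plants on which giving up consistency does not avoid these lower bounds.

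Letting the actuator choose among precomputed values is an established way to handle an unknown delay (Liu et al., 2007). Here the choice is among input histories. The roles of acknowledgments and of processing at the actuator were studied for stochastic stabilizability by Gupta and Martins (2010). Our criterion is a peak age of information (cf. Kaul et al., 2012), assessed in the manner of competitive analysis (Borodin and El-Yaniv, 1998). The lower bounds use indistinguishable runs, as in the coordinated attack problem (Halpern and Moses, 1990) and the fooling set method (Kushilevitz and Nisan, 1997).

## 2. Consistent Protocols: Setting and Known Results

We consider a plant
$$x(n+1)=f(x(n),u(n),w(n)),\qquad n\ge-R,$$
with disturbance $w$ and a fixed, known input before time $0$. Intervals of times are understood as sets of integers.

**Network.** Both channels have fixed deadlines. Late packets count as lost and early ones are held back. A state sampled at time $n$ can thus first influence $u(n+R)$, where $R\ge2$ is the round trip time.

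*Measurement $j$* consists of $x(j-R)$ and the list of control packets that have arrived up to time $j-R$. *Packet $t$* is the control packet due at the actuator at time $t$. A *pattern* is a pair $\omega=(S,D)$ of subsets of $\mathbb N_0$, both containing $0$. Here $S$ lists the measurements and $D$ the packets that get through. Put $s(t)=\max(S\cap[0,t])$. When it composes packet $t$, the controller knows the *view*
$$\big(S\cap[0,t],\ D\cap[0,s(t)-R]\big).$$

The newest measurement that has travelled around the loop by time $n$ is
$$\ell^*(n)=s\big(\max(D\cap[0,n])\big).$$
We write
$$b(n)=n-\ell^*(n),\qquad \rho(n)=\max_{0\le m\le n}b(m),\qquad B(\omega)=\sup_n b(n).$$
These quantities depend on the network alone. If no measurement is lost, $B(\omega)$ is the longest run of lost control packets.

**Plans and protocols.** A *plan* is an input sequence $\tilde u(n)$, $n\ge0$, together with *labels* $\tilde\ell(n)\le n$. The value $\tilde u(n)$ is computed from measurement $\tilde\ell(n)$ and the earlier part of the same plan. For a static feedback $K$, one takes $\tilde u(n)=K(\tilde x(n))$, where $\tilde x(n)$ is predicted from $x(\tilde\ell(n)-R)$ using $\tilde u$. Predictive control can be used as well. We only need that $\tilde u(0),\dots,\tilde u(n)$ are determined by $\tilde\ell(0),\dots,\tilde\ell(n)$ and the corresponding measurements.

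**Definition 2.1** ($k$-protocol). In a *$k$-protocol*, packet $t$ contains the view and at most $k$ plans. Their labels lie in $S\cap[0,t]$ and are functions of the view. At time $n$ the actuator selects a received plan with
$$\tilde\ell(m)=\ell(m)\quad\text{for all }m<n,$$
and sets $\ell(n)=\tilde\ell(n)$ and $u(n)=\tilde u(n)$. The selection is a function of the arrival times and views of the packets received so far.

A selection is always possible, since the previous plan qualifies. The selected plan satisfies $\tilde u(m)=u(m)$ for $m\le n$, which is prediction consistency as in Findeisen et al. (2011, Definition 2.2). The usual schemes have $k=1$. We define the *peak age* and the *guarantee* of a protocol by
$$P(\omega)=\sup_n\,(n-\ell(n)),\qquad G(B)=\sup\{P(\omega):B(\omega)\le B\}.$$
The function $G$ is nondecreasing, and $G(B)\ge B$ because $\ell\le\ell^*$.

Plans are infinite only for convenience. If some bound $B_{\max}$ on $B(\omega)$ is known, the values in packet $t$ are needed only on $[t,t+G(B_{\max})]$.

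**Robustness.** Suppose that $x^+=f(x,K(x+v),w)$ satisfies the ISS estimate
$$\|x(n)\|\le\max\{\beta(\|x(0)\|,n),\ \gamma_w(\|w\|_\infty),\ \gamma_v(\|v\|_\infty)\}.$$
Suppose also that predictions over at most $r$ steps, made from the exact state with the correct inputs, err by at most $\varepsilon(r,0)+\eta(r,\|w\|_\infty)$. Taking $v=\tilde x-x$ shows that the networked loop satisfies the same estimate with
$$\|v\|_\infty\le\varepsilon(R+P(\omega),0)+\eta(R+P(\omega),\|w\|_\infty).\tag{1}$$
This is the argument of Findeisen et al. (2011, Theorem 3.5), who bound the prediction length $R+P(\omega)$ by their $\tau_\infty+\Delta^\sigma_\infty$. Hence every upper bound on $G$ is a robustness result for nonlinear plants.

**Remark 2.2** (Known outage length). Fix $B_0$. Let packet $t$ carry the single plan whose label at $n$ is the oldest element of $S\cap[n-B_0,\min\{n,t\}]$, or $s(\min\{n,t\})$ if there is none. If $B(\omega)\le B_0$, the newest packet is always consistent, so $G(B_0)=B_0$. This resembles the move blocking of Pin et al. (2021). It incurs the age $B_0$ even when nothing is lost. The price of consistency appears when one protocol has to do well for all $B$.

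## 3. Overhead and Robustness

The difficulty is a race between the two channels. A measurement taken just before a packet arrives cannot report on that packet. If no further measurement gets through, the controller has to serve several possible input histories at once. We first construct protocols that keep the number of histories small, and then prove lower bounds.

*A protocol with one plan:*

The following is a form of the classical stop-and-wait rule. It is close to the recovery mode of Beger and Hirche (2024).

**Proposition 3.1** (One plan). There is a 1-protocol with $G(B)\le2B+R-1$ for all $B$.

**Proof.** From its view, the controller can determine the plan that the actuator followed at time $s(t)-R$. For negative times, take the plan whose labels are all $0$. Packet $t$ contains the plan that agrees with this one before $t$ and has label $s(t)$ from $t$ on. For $t\ge1$, the actuator adopts it on arrival if it is consistent and $s(t)>\ell(t-1)$.

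Fix $n$, and let $\sigma\le n$ be the time at which the current plan was adopted. Then $\ell(n)=\ell^*(\sigma)$. Let $t=\max(D\cap[0,n])$. If $s(t)\ge\sigma+R$, then packet $t$ was built on the current plan and would have replaced it. Hence $\ell^*(n)\le\sigma+R-1$, and
$$n-\ell(n)=b(n)+(\ell^*(n)-\sigma)+b(\sigma)\le2B(\omega)+R-1.\qquad\square$$

*Protocols with several plans:*

Fix integers $g,h\ge1$. Thin out the measurements by setting $s_0=0$ and $s_{i+1}=\min\{j\in S:j\ge s_i+g\}$, as long as this set is nonempty. Let $\hat s(t)$ be the largest $s_i\le t$. It depends only on $S\cap[0,t]$, and $s(t)-g<\hat s(t)\le s(t)$.

The *coarse rule* uses only thinned measurements and switches only at multiples of $g$. Its labels are
$$\lambda(n)=\max\{\hat s(t):t\in D,\ g\lceil t/g\rceil\le n\}.$$
Since $\lambda(n)\ge\ell^*(g\lfloor n/g\rfloor)-(g-1)$, we have
$$n-\lambda(n)\le B(\omega)+2g-2.\tag{2}$$

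The *padded rule* deliberately keeps the age near the worst value seen so far, so that most losses leave the input history unchanged. Define
$$\operatorname{lev}(n)=\Big\lfloor\frac1h\max_{0\le m\le n}(m-\lambda(m))\Big\rfloor,\qquad
\ell(n)=\min\{j\in S:\ j\ge n-h\operatorname{lev}(n)-h+1\}.$$
The last set contains $\lambda(n)$. Hence $\ell(n)\le\lambda(n)$, and by (2)
$$n-\ell(n)\le B(\omega)+2g+h-3.\tag{3}$$

Fix a view at time $t$ and put $j=\hat s(t)$. A *candidate* is a pattern $(S\cap[0,t],D')$ with
$$D'\cap[0,j-R]=D\cap[0,j-R],\qquad D'\cap[j,\infty)=\{t\}.$$
The controller can list the candidates. They differ only on the window $[j-R+1,j-1]$. If $j=0$, there is at most one.

**Lemma 3.2** (Implementation). Suppose that, for every view, one of the two rules produces at most $k$ different label sequences on the candidates. Then a $k$-protocol realizes this rule on every pattern.

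**Proof.** Packet $t$ contains one plan for each of these label sequences. Call $t\in D$ *fresh* if $D\cap[\hat s(t),t-1]=\emptyset$. Deleting the other deliveries does not change $\lambda$. The actuator ignores them.

If $t$ is fresh, then $(S\cap[0,t],D\cap[0,t])$ is a candidate, and the actuator adopts its plan. Under both rules, the label at $n$ is determined by $\lambda(0),\dots,\lambda(n)$ and $S\cap[0,\lambda(n)]$. So the adopted plan has the labels prescribed for the true pattern at all times before the next fresh delivery. In particular, it is consistent. $\square$

**Proposition 3.3** (Three plans). There is a 3-protocol with $G(B)\le B+2R-4$ for all $B$. For $R=2$ it uses only two plans.

**Proof.** Use the coarse rule with $g=R-1$, and let $j>0$. The window is $W=[j-g,j-1]$, on which $\hat s$ is constant. Thus $\lambda$ depends only on whether $D'\cap W$ is empty and, if it is not, on $\lceil\min(D'\cap W)/g\rceil$. The latter takes at most two values, and only one if $g=1$. Apply Lemma 3.2 and (2). $\square$

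The coarse rule with $g=1$ gives $G(B)=B$ with $2^{R-1}$ plans. Padding reduces this number substantially.

**Proposition 3.4** (Small overhead). Let $\delta\in\mathbb N_0$, and let $N=R/(\delta+1)$ satisfy $\ln N\ge4$. There is a $k$-protocol with $G(B)\le B+\delta$ for all $B$ and
$$\ln k\le\sqrt{N/2}\,\big(\ln N+O(\ln\ln N)\big),$$
where the implied constant is absolute.

**Proof.** Use the padded rule with
$$g=1+\lfloor(\delta+1)/\ln N\rfloor,\qquad h=\delta+3-2g,$$
and put $N'=R/h$. Then (3) is the required bound on $G$. Moreover,
$$g\le h,\qquad R/g\le N\ln N,\qquad N\le N'\le N/(1-2/\ln N).$$
It remains to count the functions $\operatorname{lev}$ of the candidates for a fixed view.

Let $J=[j-R+1,j+g]\cap\mathbb N_0$. Before $J$, all candidates have the same $\lambda$. After $J$, the function $\lambda$ is determined by $\lambda(j+g)$. On $J$, it takes values in a common set $Q$ with $|Q|\le R/g+4$. Indeed, a value is either $\hat s(t')$ with $j-R-g<t'\le t$, or it comes from the last delivery up to time $j-R-g$, which is known.

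The quantity $n-\lambda(n)$ increases by at most one per step. Hence $\operatorname{lev}$ increases in unit jumps, and a jump to level $i$ occurs at a time $n$ with $n=\lambda(n)+ih$. The whole function $\operatorname{lev}$ is determined by its jump times in $J$ and by $\lambda(j+g)$.

Group the jumps in $J$ according to the value of $\lambda$. Let $q_1<\dots<q_p$ be these values, let $i_1<\dots<i_p$ be the highest levels in the groups, and put $n_\nu=q_\nu+i_\nu h\in J$. The level before $J$ is common to all candidates, so the pairs $(q_\nu,i_\nu)$ determine all jump times in $J$.

We have $q_{\nu+1}=\hat s(t')$ for a delivery with $g\lceil t'/g\rceil>n_\nu$, and therefore $t'>n_\nu-g$. Consequently, either
$$q_{\nu+1}>n_\nu-g\qquad\text{or}\qquad q_{\nu+1}=\hat s(n_\nu-g).$$
In the first case we call the index $\nu+1$ *free*. In the second, $q_{\nu+1}$ is determined by the preceding pair. In both cases $q_{\nu+2}>n_\nu-g$. Since $g\le h$, it follows that
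$$n_\nu-n_{\nu-1}>(i_\nu-1)h\quad(\nu\text{ free}),\qquad n_\nu-n_{\nu-2}>(i_\nu-1)h\quad(\nu\ge3).$$
As $|J|\le(N'+1)h$, summation gives
$$\sum_{\nu\text{ free}}(i_\nu-1)\le N'+1,\qquad\sum_{\nu\ge3}(i_\nu-1)\le2N'+2.$$
The summands are distinct positive integers. Thus $p=O(\sqrt N)$, and at most $\Phi=\sqrt{2N'+2}$ indices are free.

The number of sets of positive integers with sum at most $\Phi^2$ is at most
$$e^{\Phi}\prod_{i\ge1}(1+e^{-i/\Phi})\le e^{2\Phi}.$$
This bounds the choices of $i_3,\dots,i_p$. There are $O(N)$ choices for each of $i_1,i_2$, at most $|Q|$ for each of $q_1,\lambda(j+g)$, and $2^{O(\sqrt N)}$ for the set of free indices. Finally, the free values form a subset of $Q$ of size at most $\Phi$. There are at most $(e(R/g+4)/\Phi)^\Phi$ such subsets. Altogether,
$$\ln k\le\Phi\ln\frac{N\ln N+4}{\Phi}+O(\sqrt N),\qquad\Phi=\sqrt{2N}\,\big(1+O(1/\ln N)\big),$$
and Lemma 3.2 proves the claim. $\square$

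*Obstructions:*

The lower bounds use only three properties of the labels on a finite horizon. We isolate them so that they can also be applied to inconsistent schemes.

**Definition 3.5** (Obstructed bound). Let $F:\mathbb N_0\to\mathbb N_0$ be nondecreasing. The pair $(k,F)$ is *obstructed* if, for some horizon $H$, there is no family of functions $\ell_\omega:[0,H]\to\mathbb Z$, indexed by the patterns, with the following properties.

- **(P1)** $\ell_\omega(n)\le\ell^*_\omega(n)$, and $\ell_\omega(n)$ depends only on $D\cap[0,n]$ and $S\cap[0,\max(D\cap[0,n])]$.
- **(P2)** Suppose that $k+1$ patterns have the same last delivery $t\ge1$ in $[0,H]$, the same view at $t$, and pairwise different functions $\ell_\omega$. Then one of them is *stalled*, which means that $\ell_\omega(n)\le\ell_\omega^*(t-1)$ for all $n\le H$.
- **(P3)** $n-\ell_\omega(n)\le F(\rho_\omega(n))$ for all $n\le H$.

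**Lemma 3.6.** If a $k$-protocol has $G\le F$, then $(k,F)$ is not obstructed.

**Proof.** Take the labels of the protocol and any $H$. Property (P1) is immediate from Definition 2.1.

For (P2), consider a pattern that is not stalled. The plan it uses at time $H$ contains a label above $\ell^*(t-1)$, so this plan belongs to packet $t$. The packet has the same label sequences in all $k+1$ patterns, and it has at most $k$ of them.

For (P3), add all times after $n$ to $S$ and $D$. This leaves $\ell_\omega(n)$ unchanged and yields a pattern with $B=\rho_\omega(n)$. $\square$

**Proposition 3.7** (Three obstructions). The pair $(k,F)$ is obstructed in each of the following cases, where $A_0\ge1$ is any integer.

- **(a)** $k=1$ and $F(B)=2\max\{B,A_0\}$.
- **(b)** $k=2$, $R\ge3$ and $F(B)=\lfloor c\max\{B,A_0\}\rfloor$ with $1<c<\sqrt2$.
- **(c)** $F(B)=B+\delta$ and $k<\binom{E+m}{m}$, where $m\ge1$ and
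$$E=\lfloor R/(\delta+1)\rfloor-1-m(m+3)/2\ge0.$$

**Proof.** In each case we assume (P1)–(P3) and derive a contradiction.

**(a)** We repeat the race so that the actuator falls further and further behind. A *position* consists of a finite pattern $\omega$, with $T=\max D\ge j=\max S$, and integers $q,A$ such that
$$\ell_\omega\le q\le j\ \text{ on }[0,H],\qquad\rho_\omega(T)=A\ge A_0,\qquad T-q\in\{A,A+1\}.$$
Its *slack* is $\zeta=q+A+1-j$.

Every position has $\zeta\ge1$. Indeed, $T-j=b(T)\le A$, so $j+A\ge T$ and $\rho(j+A)=A$. Then (P3) at time $j+A$ gives $j+A-q\le2A$.

We start from $S=\{0\}$, $D=\{0,A_0\}$, $q=0$ and $A=A_0$, which has slack $A_0+1$. Given a position, put
$$t=j+A+1,\qquad n^*=q+2A+1,\qquad j'=t+1,\qquad T'=n^*+1.$$
Then $T+1\le t\le n^*$. Define two patterns $\omega^\pm=(S',D^\pm)$ by
$$S'=S\cup\{T+1,j'\},\qquad D^+=D\cup\{t,T'\},\qquad D^-=D\cup\{T'\}.$$
They have the same view at $T'$, because $j'-R<t$.

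In $\omega^+$, the function $\ell^*$ equals $j$ on $[T,t-1]$, equals $T+1$ on $[t,n^*]$, and equals $j'$ at $T'$. The largest values of $b$ on these three pieces are $A$, $2A-(T-q)$ and $\zeta-1$. None exceeds $A$, so $\rho(n^*)=\rho(T')=A$, and (P3) gives $\ell_{\omega^+}(n^*)\ge q+1$. On the other hand, (P1) gives $\ell_{\omega^-}(n^*)=\ell_\omega(n^*)\le q$. By (P2), one of the two patterns is stalled.

- If $\omega^+$ is stalled, it is a position with $q'=T+1$ and $A'=A$. Here $T'-q'=2A+1-(T-q)$ and $\zeta'=T-j$. Thus $\zeta'=\zeta-1$ if $T-q=A$. If $T-q=A+1$, then $\zeta'=\zeta$ and $T'-q'=A'$.
- If $\omega^-$ is stalled, it is a position with $q'=j$ and $A'=n^*-j=A+\zeta$. Here $T'-q'=A'+1$ and $\zeta'=\zeta-1$.

So the slack never increases, and it decreases at least once in any two consecutive steps. Within $2A_0+2$ steps it reaches zero, a contradiction. Each step increases $A$ by at most $A_0+1$ and $T$ by at most $A+2$. Hence all times used lie below a horizon $H$ that depends only on $A_0$.

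**(b)** We place the race at a point where the switching time changes. Let $j$ be large, and put
$$t_1=\lfloor j/(c-1)\rfloor,\qquad t_0=\lceil t_1/c\rceil-1,\qquad H=2t_1+j+2.$$
Since $c^2<2$, we have $c(c-1)<2-c<1$. As $t_0=j/(c(c-1))-O(1)$, we can choose $j$ so that
$$t_0\ge j>A_0,\qquad(2-c)t_0>j.\tag{4}$$

For $t\in[t_0,t_1]$, let $\sigma(t)$ be the first time at which the pattern $(\{0,j\},\{0,t\})$ has a positive label. The time $n=\lfloor c(t-1)\rfloor+1$ lies in $[t,j+t-1]$, so $\rho(n)=t-1$, and (P3) gives $\ell(n)\ge1$. Together with (P1), this shows
$$t\le\sigma(t)\le\min\{ct,\ j+t-1\}.$$
In particular, $\sigma(t_0)\le ct_0<t_1\le\sigma(t_1)$. Choose $t\in[t_0,t_1-1]$ with $\sigma(t)\ne\sigma(t+1)$.

Put $T=j+t+1$ and $S=\{0,j,t+2\}$, and consider the three delivery sets
$$\{0,t,T\},\qquad\{0,t+1,T\},\qquad\{0,T\}.$$
They give the same view at $T$, because $R\ge3$. By (P1), the first positive label occurs at $\sigma(t)<T$ in the first pattern, at $\sigma(t+1)<T$ in the second, and not before $T$ in the third. By (P2), one of the patterns is stalled.

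If it is one of the first two, its labels are at most $j$, and $\rho(2t+2)=t$. Then (P3) gives $2t+2-j\le ct$. If it is the third, its labels are at most $0$, and $\rho(2t+j+2)=t+j$. Then (P3) gives $2t+j+2\le c(t+j)$. Both inequalities imply $(2-c)t<j$, contrary to (4).

**(c)** Put $h=\delta+1$, $S=\mathbb N_0$ and $H=2R$. Starting at time $1$, form $\lfloor R/h\rfloor-1$ consecutive blocks of $h$ packets. Place $m$ outages, consisting of $1,2,\dots,m$ whole blocks in this order, each followed by at least one delivered block. All remaining blocks are delivered. After the blocks, deliver only packet $R$. The $E$ spare blocks can be distributed in $\binom{E+m}{m}$ ways, and all resulting patterns have the same view at $R$.

None of them is stalled. Indeed, $\rho(2R)=R$, so
$$\ell(2R)\ge R-\delta>R-h\ge\ell^*(R-1).$$
Now take two different patterns. For some $i$, the $i$-th outage ends at a time $n$ in one of them and at least $h$ steps later in the other. In the first, $n-\ell(n)\ge b(n)=ih$. In the second, $\rho(n)\le(i-1)h$, so $n-\ell(n)\le ih-1$. Hence the label functions are pairwise different, contrary to (P2). $\square$

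We can now state the main result. Let $\kappa(R,\delta)$ be the least $k$ for which some $k$-protocol has $G(B)\le B+\delta$ for all $B$.

**Theorem 3.8** (Price of prediction consistency). Let $R\ge2$.

1. Some 1-protocol has $G(B)\le2B+R-1$ for all $B$. Every 1-protocol has $G(B)\ge2B+1$ for infinitely many $B$.
2. If $R=2$, some 2-protocol has $G(B)=B$ for all $B$. If $R\ge3$, every 2-protocol has $\limsup_{B\to\infty}G(B)/B\ge\sqrt2$.
3. Some 3-protocol has $G(B)\le B+2R-4$ for all $B$.
4. As $N=R/(\delta+1)\to\infty$, uniformly in $\delta\in\mathbb N_0$,
$$\ln\kappa(R,\delta)=\sqrt{N/2}\,\big(\ln N+O(\ln\ln N)\big).$$

**Proof.** The upper bounds are Propositions 3.1, 3.3 and 3.4. If the lower bound in part 1 or 2 failed, then by monotonicity $G$ would lie below a function $F$ from Proposition 3.7(a) or (b). This contradicts Lemma 3.6.

For part 4, apply Proposition 3.7(c) with $m=\lfloor\sqrt{2N(1-1/\ln N)}\rfloor$. For large $N$ we have $E\ge N/(2\ln N)$. By Lemma 3.6,
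$$\ln\kappa\ge\ln\binom{E+m}{m}\ge m\ln\frac Em\ge\sqrt{N/2}\,\big(\ln N-O(\ln\ln N)\big).\qquad\square$$

In particular, for $R\ge3$ the least number of plans that permits a bounded overhead is exactly three. With three plans, (1) holds with prediction length $B(\omega)+3R-4$, and no bound on the outages has to be known.

*Schemes without consistency:*

Estimate (1) is only an upper bound, and consistency is only a sufficient condition for it. One might therefore hope to obtain better gains by other means. We show that this is impossible in general, as long as the actuator merely selects inputs.

In a *$k$-scheme*, packet $t$ contains the view and $k$ arbitrary input sequences. They may be any functions of the view and the received states. At time $n$, the actuator applies the entry with time stamp $n$ of some received sequence. It may choose this sequence by any deterministic rule based on the received packets and on $x(-R),\dots,x(n)$. No consistency or regularity is required.

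Consider the linear plant with state $x=(\xi,z,y)\in\mathbb R\times\mathbb R^H\times\mathbb R^H$, input $u=(u_0,\dots,u_H)$ and dynamics
$$\xi^+=a\xi+u_0+w,\qquad z_i^+=\frac{u_{i-1}}{a+2},\qquad y_i^+=M\big(u_i-(a+2)z_i\big),\tag{5}$$
where $1\le i\le H$, $a\ge2$ and $M>0$. Let $x(-R)=0$ and $u=0$ before time $0$. Define
$$\operatorname{gain}(\omega)=\sup_{\|w\|_\infty\le1}\ \sup_n\|x(n)\|_\infty,\qquad\Gamma(p)=\sum_{i=0}^{R+p}a^i.$$

The feedback $u_0=-a\xi$, $u_i=(a+2)z_i$ is deadbeat. If a $k$-protocol uses it with the exact nominal model, then $z$ is predicted exactly, so $y\equiv0$. Moreover,
$$\xi(n+1)=\sum_{m=\ell(n)-R}^{n}a^{n-m}w(m).$$
Thus $|\xi|\le\Gamma(P(\omega))$, and this bound is attained for $w\equiv1$. It implies $|u_0|\le(a+2)\Gamma(P(\omega))$ and $\|z\|_\infty\le\Gamma(P(\omega))$. Hence $\operatorname{gain}(\omega)=\Gamma(P(\omega))$, and the ideal labels $\ell^*$ give $\Gamma(B(\omega))$.

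**Theorem 3.9** (Lower bounds for all selection schemes). Let $(k,F)$ be obstructed and let $C\ge1$. There are $H,a,M$ such that every $k$-scheme for the plant (5) has a pattern $\omega$ with $B(\omega)\le H$ and
$$\operatorname{gain}(\omega)>C\,\Gamma\big(F(B(\omega))\big).$$

**Proof.** Take $H$ from Definition 3.5, and put
$$L=k4^H(H+1)^3,\quad\Theta=2C+5L,\quad a=4L(\Theta+1),\quad M=(H+1)^2a^HC\,\Gamma(F(H)).$$
Suppose that some $k$-scheme has no such pattern. Completing patterns as in Lemma 3.6 gives
$$\|x(n+1)\|_\infty\le C\,\Gamma(F(\rho(n)))\tag{6}$$
for all patterns, all $n\in[0,H]$ and all $\|w\|_\infty\le1$. We construct functions $\ell_\omega$ satisfying (P1)–(P3), which is a contradiction.

*Step 1: each input records the history.* For $0\le m\le n\le H$ and $v\in\mathbb R^{H+1}$, set
$$\Xi_{m,n}(v)=\sum_{i=-R}^ma^{m-i}w(i)+\sum_{i=0}^ma^{m-i}v_{n-i}.$$
Since $y_i(n+1)=M(u_i(n)-u_{i-1}(n-1))$, telescoping and (6) give
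$$|u_{n-i}(n)-u_0(i)|\le HC\,\Gamma(F(H))/M\qquad(0\le i\le n).$$
By the choice of $M$,
$$|\Xi_{m,n}(u(n))-\xi(m+1)|\le1.\tag{7}$$

*Step 2: choice of the disturbance.* A packet $t$ with $s(t)=j$ depends on $w$ only through the values $w(i)$ with $i<j-R$. We choose $w(j-R)$ successively for $j=0,\dots,H$, and set all later values to zero.

At stage $j$, consider all patterns restricted to $[0,H]$, all packets $t\le H$ with $s(t)=j$, all sequences in these packets, and all $j\le m\le n\le H$. These are at most $L$ cases. If $v$ is the entry of the sequence at time $n$, then
$$\Xi_{m,n}(v)=a^{R+m-j}\big(w(j-R)-\chi+r\big).$$
Here $\chi$ is already determined, and the contribution $r$ of later disturbances satisfies $|r|\le2/a\le1/(2L)$. The interval $[-1,1]$ cannot be covered by $L$ open intervals of length $2/L$. So we can choose $w(j-R)\in[-1,1]$ at distance at least $1/L$ from every $\chi$. In all the cases considered,
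$$|\Xi_{m,n}(v)|\ge\frac{a^{R+m-j}}{2L}=2(\Theta+1)a^{R+m-j-1}.\tag{8}$$
This disturbance is now fixed for all patterns.

*Step 3: labels.* The real intervals $[\theta a^i-2,\theta a^i+2]$, with $i\ge0$ and $\theta\in\{2C,2C+5,\dots,\Theta\}$, are pairwise disjoint. There are $L+1$ values of $\theta$ and at most $L$ numbers $|\xi_\omega(m+1)|$ with $m\in[0,H]$. Fix $\theta$ such that none of its intervals contains one of these numbers. Define
$$\ell_\omega(m)=m-\min\{p\in\mathbb N_0:|\xi_\omega(m+1)|\le\theta a^{R+p}\}.$$
Property (P3) follows from (6), since $\Gamma(p)\le2a^{R+p}$ and $\theta\ge2C$.

Next, if $u(n)$ is taken from packet $t$, where $n\le H$, then
$$\ell_\omega(m)\le s(t)\quad\text{for all }m\le n.\tag{9}$$
This is trivial for $m\le j=s(t)$. For $m>j$, (7) and (8) give $|\xi(m+1)|>\theta a^{R+m-j-1}$, which proves (9).

Taking $m=n$ in (9) gives the inequality in (P1). For fixed $w$, induction on time shows that the trajectory up to $x(n+1)$ depends only on $D\cap[0,n]$ and $S\cap[0,\max(D\cap[0,n])]$. This gives the rest of (P1). It also shows that patterns with the same view at $t$ have the same packet $t$.

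Finally, suppose that none of the $k+1$ patterns in (P2) is stalled. By (9), all of them take $u(H)$ from packet $t$. So two of them use the same vector. By (7), their values $\xi(m+1)$ differ by at most $2$ for every $m\le H$. By the choice of $\theta$, their labels coincide, contrary to the hypothesis of (P2). Hence (P2) holds. $\square$

For example, let $1\le c<2$ and use Proposition 3.7(a) with $A_0\ge R/(2-c)$. Then $\Gamma(B)^c\le4\,\Gamma(F(B))$. So for every $C$ there is a linear plant on which every scheme with one sequence per packet has gain above $C\,\Gamma(B(\omega))^c$ for some pattern. On the same plant, the protocol of Proposition 3.1 has gain at most $\Gamma(B(\omega))^2$. Note that the plant, including its dimension, depends on the bound to be refuted.

## 4. Example

Take $R=2$, the plant $x^+=2x+u+w$ and the feedback $K(x)=-2x$. A consistent protocol with peak age $P$ has gain $2^{P+3}-1$. Consider the pattern
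$$S=\{0,1,7\}\cup[13,\infty),\qquad D=\{0,6,7\}\cup[13,\infty),$$
for which $B=5$.

Under the protocol of Proposition 3.1, the actuator switches to measurement $1$ at time $6$. Measurement $7$ was taken at time $5$ and cannot report this switch. Packet $7$ therefore assumes the wrong value of $u(6)$ and is discarded. The label stays at $1$ through time $12$, so $P=11$ and the gain is $16383$.

Under the protocol of Proposition 3.3, packet $7$ carries two plans, one for each fate of packet $6$. The actuator adopts the matching one. Now $P=5$ and the gain is $255$, although exactly the same packets were delivered.

A 1-protocol could be tuned to this pattern, as in Remark 2.2. By Theorem 3.8, however, every 1-protocol has worst case gain at least $2^{2B+4}-1$ for infinitely many $B$. Two plans give $2^{B+3}-1$ for every $B$.

## 5. Conclusions

The prediction length that enters the robustness gain depends on the protocol as well as on the network. For a fixed round trip of at least two steps and outages of unknown length in both channels, consistency with one sequence per packet doubles the worst case age asymptotically. Three sequences reduce the cost to less than two round trips. Removing it altogether takes $\exp\big((1+o(1))\sqrt{R/2}\,\ln R\big)$ sequences. On suitable linear plants, the lower bounds hold for all deterministic schemes whose actuator selects among transmitted inputs.

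For $R\ge3$, we have not determined the exact factor for two sequences, which lies in $[\sqrt2,2]$, nor the best additive constants for one and three sequences. The lower bounds concern worst case losses and make no claim about average performance under random losses.

## References

Beger, S. and Hirche, S. (2024). A robust model predictive control method for networked control systems. *Proc. 63rd IEEE CDC*, 6896–6903. arXiv:2512.11481.

Beger, S., Lin, Y., Stanojevic, K., and Hirche, S. (2025). Optimal delay compensation in networked predictive control. arXiv:2512.11492.

Bemporad, A. (1998). Predictive control of teleoperated constrained systems with unbounded communication delays. *Proc. 37th IEEE CDC*, 2133–2138.

Borodin, A. and El-Yaniv, R. (1998). *Online Computation and Competitive Analysis*. Cambridge University Press.

Findeisen, R., Grüne, L., Pannek, J., and Varutti, P. (2011). Robustness of prediction based delay compensation for nonlinear systems. *IFAC Proceedings Volumes*, 44(1), 203–208. arXiv:1105.3268.

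Grüne, L., Pannek, J., and Worthmann, K. (2009). A prediction based control scheme for networked systems with delays and packet dropouts. *Proc. 48th IEEE CDC*, 537–542.

Gupta, V. and Martins, N.C. (2010). On stability in the presence of analog erasure channel between the controller and the actuator. *IEEE Trans. Automat. Control*, 55(1).

Halpern, J.Y. and Moses, Y. (1990). Knowledge and common knowledge in a distributed environment. *J. ACM*, 37(3), 549–587.

Kaul, S., Yates, R., and Gruteser, M. (2012). Real-time status: How often should one update? *Proc. IEEE INFOCOM*.

Kushilevitz, E. and Nisan, N. (1997). *Communication Complexity*. Cambridge University Press.

Liu, G.P., Xia, Y., Chen, J., Rees, D., and Hu, W. (2007). Networked predictive control of systems with random network delays in both forward and feedback channels. *IEEE Trans. Ind. Electron.*, 54(3), 1282–1297.

Pezzutto, M., Farina, M., Carli, R., and Schenato, L. (2022). Remote MPC for tracking over lossy networks. *IEEE Control Syst. Lett.*, 6, 1040–1045.

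Pin, G., Fenu, G., Casagrande, V., Zorzenon, D., and Parisini, T. (2021). Robust stabilization of a class of nonlinear systems controlled over communication networks. *IEEE Trans. Automat. Control*, 66(7), 3036–3051.

Pin, G. and Parisini, T. (2011). Networked predictive control of uncertain constrained nonlinear systems: Recursive feasibility and input-to-state stability analysis. *IEEE Trans. Automat. Control*, 56(1), 72–87.
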